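\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Vk}{V\backslash k}

\title{Coded Data Rebalancing with Few Segments:\\ The Cost of Staying Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an $r$-balanced database, every bit has $r$ replicas and all nodes store equal amounts of data. A known family of such databases can be rebalanced at the optimal communication load after every node removal or addition. On $K$ nodes, it uses all $\binom Kr$ possible replica sets. We ask how many distinct replica sets, or segments, are needed to stay within $\eps$ of the optimal loads at every step of every sequence of removals and additions, while the number of nodes remains between $r$ and $K$. For fixed $r\ge3$, we show that exact optimality requires $\Omega(K^{r-3/2})$ segments. In contrast, $\Theta(K^2)$ segments are necessary and sufficient for every fixed $0<\eps<\frac2r-\frac1{r-1}$. For $r\ge5$, $\eps$ small in terms of $r$, and $K$ large in terms of both, the required number is $K^2(1/\eps)^{\Theta(r)}$. The lower bounds hold for all zero-error rebalancing schemes, linear or not. The construction is probabilistic and assumes a suitably large file.
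\end{abstract}

\section{Introduction}
When a node leaves a replicated storage system, its data must be copied to the surviving nodes. When a node joins, it must receive its share of the data. Krishnan, Lalitha and Natarajan \cite{KLN} determined the communication needed for these operations over a broadcast link. With replication factor $r$, the optimal normalized load is $\frac1{r-1}$ for a removal and $1$ for an addition. Their databases are \emph{structurally invariant}: rebalancing produces another database of the same kind, so the optimal loads can be attained indefinitely.

These databases place some data on every set of $r$ nodes. We call the data placed on one such set a \emph{segment}. The number of segments is the size of the placement table. It is also the number of ways in which $r$ simultaneous failures can destroy data, which is a reason to keep it small in practice \cite{Copysets}. Cyclic databases \cite{Cyclic} have only $K$ segments on $K$ nodes and are structurally invariant too. However, for fixed $r$ and large $K$, their known removal load exceeds $\frac12$.

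A sparse database can be optimal for one removal (Example~\ref{ex}). The difficulty lies in staying optimal. Coded transmissions need segments whose node sets overlap heavily. Each removal destroys some of these overlaps, and an adversary chooses the next node to be removed.

In this work, we ask how many segments it takes to keep the load within $\eps$ of the optimum forever. For fixed $r\ge3$, the answer for $\eps=0$ is within a factor $O(K^{3/2})$ of the count $\binom Kr$ in \cite{KLN}. For every small fixed $\eps>0$, it is $\Theta(K^2)$. For $r\ge5$ and large $K$, we also determine the dependence on small $\eps$, up to a constant factor in the exponent.

The converse and the construction rest on the same phenomenon. An optimal removal never brings together $r-2$ nodes that had no bit in common, but it can amplify a small amount of common data at a bounded rate. The converse uses the bound on this rate. The construction spends its excess load on planting very small segments, and lets later coded removals grow them to full size.

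Section~\ref{model} sets up the problem. Section~\ref{results} states our main result (Theorem~\ref{main}) and compares it with earlier work. Sections~\ref{ach} and~\ref{conv} prove the achievability and the converse.

\section{System Model}\label{model}
We use the model of \cite{KLN}, with $r\ge3$ throughout. A file $W$ has $N$ bits. The nodes currently present form a set $V\subseteq[K]=\{1,\dots,K\}$, and $n$ denotes $|V|$. An \emph{$r$-balanced database} on $V$ stores a set $C_v$ of $rN/n$ bits of $W$ at each node $v\in V$, so that every bit is stored at exactly $r$ nodes.

\subsection{Node Removal and Node Addition}
A \emph{rebalancing scheme} converts one $r$-balanced database into another after a node $k$ is removed or added. Each node present broadcasts an arbitrary fixed-length function of its own contents. A removed node does not transmit, and an added node is empty. Each node must recover its new contents, without error, from its old contents and the broadcasts.

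The \emph{load} of a removal is the number of transmitted bits divided by $|C_k|$. The load of an addition is the number of transmitted bits divided by the size of the new node's final contents. These loads are at least $\frac1{r-1}$ and $1$, respectively \cite{KLN}.

\subsection{Segments and Weightings}
\begin{definition}[Segment]
The \underline{segment} of an $r$-set $S$ of nodes consists of the bits stored exactly at $S$. Only nonempty segments are counted.
\end{definition}
A \emph{weighting} on $V$ is a real function $w$ on the $r$-subsets of $V$, extended by zero to other $r$-sets. We write $\|w\|$ for its $\ell_1$ norm and $\one_S$ for the unit weight on $S$. For a set $\sigma$ of nodes, let
\[
w[\sigma]\triangleq\sum_{S\supseteq\sigma}w(S).
\]
We call $w$ \emph{balanced} if $w\ge0$ and $w[v]=r/n$ for all $v\in V$, which implies $\|w\|=1$. The segment sizes of an $r$-balanced database, divided by $N$, form a balanced weighting.

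\subsection{Families Closed under Rebalancing}
\begin{definition}[$\eps$-family]
An \underline{$\eps$-family} is a set of $r$-balanced databases of one file, on sets $V\subseteq[K]$ with $|V|\ge r$. It contains a database on $[K]$, and each member, on $V$ say, satisfies the following.
\begin{itemize}
\item If $|V|>r$, then for every $k\in V$ it can be rebalanced to a member on $\Vk$ with load at most $\frac1{r-1}+\eps$.
\item For every $k\in[K]\backslash V$ it can be rebalanced to a member on $V\cup k$ with load at most $1+\eps$.
\end{itemize}
We denote by $M^*(K,r,\eps)$ the least $M$ such that, for some $N$, there is an $\eps$-family whose members have at most $M$ segments each.
\end{definition}
This relaxes structural invariance, since the members need not resemble each other and may depend on the history. The databases of \cite{KLN} give $M^*(K,r,0)\le\binom Kr$.

\begin{remark}
Exact balance alone forces $rN$ to be divisible by each of $r,\dots,K$, whatever the load. We therefore leave $N$ unrestricted and count segments.
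\end{remark}

\section{Segments versus Rebalancing Load}\label{results}
Let $\eps_r\triangleq\frac2r-\frac1{r-1}=\frac{r-2}{r(r-1)}$. For $r\ge5$, let
\[
\alpha_r\triangleq\max_{j\in\{3,\dots,r-2\}}\frac{(j-2)(r-1-j)}{j}.
\]

\begin{theorem}\label{main}
Let $r\ge3$.
\begin{enumerate}
\item[(i)] For every $K\ge r+1$,
\[
M^*(K,r,0)\ge B^{1+\frac1{2r-4}},\quad\text{where }B=\frac{\binom K{r-2}}{\binom r2}.
\]
\item[(ii)] For fixed $r$ and fixed $0<\eps<\eps_r$, we have $M^*(K,r,\eps)=\Theta(K^2)$ as $K\to\infty$.
\item[(iii)] There is $c_r>0$ such that, for $0<\eps\le c_r$ and $K\ge K_0(r,\eps)$,
\begin{align*}
M^*(K,r,\eps)&\le K^2\eps^{-160r},\\
M^*(K,r,\eps)&\ge c_rK^2\eps^{-\alpha_r}\quad\text{if }r\ge5.
\end{align*}
\end{enumerate}
The lower bounds hold even if only removals are required.
\end{theorem}

We make the following observations.
\begin{itemize}
\item \underline{\textit{Exact optimality:}} For fixed $r$, part (i) gives $\Omega(K^{r-3/2})$ segments. Also, $B=\binom Kr/\binom{K-r+2}2$. Hence, when $r/K$ tends to a constant in $(0,1)$, the number of segments must grow exponentially, at the same rate as in \cite{KLN}.
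\item \underline{\textit{Near optimality:}} Taking $j=3$ gives $\alpha_r\ge r/15$, and taking $j$ near $\sqrt{2r}$ gives $\alpha_r\ge r-O(\sqrt r)$. For $r\ge5$, part (iii) thus reads $M^*=K^2(1/\eps)^{\Theta(r)}$, with absolute constants in the exponent.
\item \underline{\textit{Three replicas:}} For $r=3$, the cyclic databases of \cite[Theorem~1]{Cyclic} have removal load at most $\frac23$ and addition load $1$ in our normalization. The range in part (ii) is therefore sharp for $r=3$. Load $\frac23$ can be sustained with $K$ segments, while any fixed load in $(\frac12,\frac23)$ takes $\Theta(K^2)$.
\item \underline{\textit{What remains open:}} We do not close the gap between $K^{r-3/2}$ and $K^r$ at $\eps=0$, nor determine the dependence on $\eps$ for $r=3,4$. Our $K_0$ is very large, and the constant $160$ is not optimized.
\end{itemize}

\begin{example}\label{ex}
We show that a database can be optimal for one removal but not for two.

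{\bf Initialization:} Let $r=3$, and let the $K=13$ nodes be the points of the projective plane of order $3$. Place equal segments on the $52$ collinear triples, out of $286$ triples in all.

{\bf First removal:} Remove any node $k$. On each line $\{k,a,b,c\}$, the three segments that included $k$ are moved to $\{a,b,c\}$. For instance, $a$ broadcasts the XOR of half of $\{k,a,b\}$ and half of $\{k,a,c\}$, and $b,c$ act likewise. Every survivor gains one segment, and the load is the optimal $\frac12$.

{\bf Second removal:} By Lemma~\ref{stable} below, in any scheme of load $\frac12$, a triple that gains data gains it from at least two segments that share the removed node and one other node. So the target database above was forced. Now remove $a$. The segment $\{a,b,c\}$ shares two nodes with no other segment, and load $\frac12$ is impossible.
\end{example}

\subsection{Related work}
The closest works are \cite{KLN} and \cite{Cyclic}. They give families with $\binom Kr$ segments and removal load $\frac1{r-1}$, and with $K$ segments and removal load tending to $\frac{r+1}{2r}$ for fixed $r$. The converse in \cite{Cyclic} is specific to cyclic databases. Decentralized databases \cite{Decentralized} approach the optimal load for large files, but again use all $r$-sets. In coded caching, subpacketization bounds are known for placement delivery arrays \cite{PDA}, where delivery by XORs is assumed. Here we have to deduce such a structure from the load alone.

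Our XOR transmissions are those of \cite{CDC,KLN}, with unequal sizes. Choosing a placement from fixed randomness and the current node set is an idea from rendezvous hashing \cite{HRW}. Our converse uses the data exchange bound of \cite{Umbrella}, which extends that of \cite{CDC}, and Shearer's inequality \cite{Shearer}. Mutual information inequalities of the latter type give converses elsewhere, for instance in \cite{LCV}. Ellis et al.\ \cite{EFKY} showed that near-equality in Shearer's inequality makes each coordinate nearly independent of the rest. We need a version for large sets of coordinates, which we prove in the Appendix with the help of a random cut inequality from \cite{FMV}.

From here on, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $r$.

\section{Achievability of Theorem \ref{main}}\label{ach}
We prove the upper bound in part (iii). It implies the upper bound in part (ii), since $M^*$ is nonincreasing in $\eps$. We first reduce the problem to one about weightings. We then construct a sparse random weighting that behaves well in expectation, average $O(K^2)$ copies of it (for fixed $\eps$), and correct the remaining imbalance.

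\subsection{Coded Flows}
Fix $V$ and $k\in V$. A \emph{flow} assigns a number $\varphi(T,t)\ge0$ to each $r$-set $T\subseteq\Vk$ and each $t\in T$. This is the weight that moves from $(T\backslash t)\cup k$ to $T$ by being delivered to $t$. Let $\varphi(T)=\sum_t\varphi(T,t)$. The flow is \emph{coded} if
\begin{equation}\label{coded}
\varphi(T,t)\le\frac{\varphi(T)}{r-1}\quad\text{for all }T,t.
\end{equation}
Its effect on a weighting is
\[
\partial\varphi=\sum_{T,t}\varphi(T,t)\big(\one_T-\one_{(T\backslash t)\cup k}\big).
\]
The \emph{defect} of a weighting $a$ on $V$ is $d_k(a)=\inf\|a-\partial\varphi\|$, over coded flows $\varphi$. Coded flows form a convex cone. So $d_k$ is subadditive and positively homogeneous, and $d_k(a)\le\|a\|$. If $u_V$ is the uniform distribution on the $r$-subsets of $V$, a constant flow shows that
\begin{equation}\label{unif}
d_k(u_{\Vk}-u_V)=0.
\end{equation}
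Suppose $a\ge0$ is a weighting on $V$, $a'$ is one on $\Vk$, and $\|a'-a-\partial\varphi\|\le x$. Summing over the sets that contain $k$ gives the first bound below, and the second follows from it:
\begin{equation}\label{size}
\sum_T\varphi(T)\le a[k]+x,\qquad\|a'-a\|\le2a[k]+3x.
\end{equation}

\begin{lemma}\label{scheme}
For each $V\subseteq[K]$ with $n\ge r$, let $w_V$ be a balanced weighting with at most $M$ nonzero values. If $d_k(w_{\Vk}-w_V)<\eps/n$ whenever $n>r$ and $k\in V$, then $M^*(K,r,\eps)\le M$.
\end{lemma}
\begin{IEEEproof}
Decreasing $\eps$ slightly, we may assume that it is rational. With the supports fixed, the conditions of balance, \eqref{coded} and $\|w_{\Vk}-w_V-\partial\varphi\|\le\eps/n$ define a nonempty rational polyhedron in the weightings and flows. Choose a rational point of it, and a sufficiently divisible $N$. Our family consists of all databases with these weightings.

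Consider the removal of $k$. For $v\in T$, let $x_v=\frac{\varphi(T)}{r-1}-\varphi(T,v)\ge0$. Then
\[
\sum_{v\in T}x_v=\frac{\varphi(T)}{r-1},\qquad\sum_{v\in T\backslash t}x_v=\varphi(T,t).
\]
Node $v$ broadcasts $x_vN$ XORs. Each combines one unused bit of the segment $(T\backslash t)\cup k$ for every $t\in T\backslash v$. Node $v$ stores all these bits, and $t$ stores all but its own, which it decodes. If a segment runs out, zeros are used in its place. At most $\eps N/n$ zeros are needed in all.

Label each delivered bit with its set $T$, and every other bit with its old set. The distribution of labels is within $3\eps/n$ of $w_{\Vk}$ in norm. So relabelling at most $3\eps N/(2n)$ bits makes it equal to $w_{\Vk}$. Each relabelled bit is broadcast uncoded by a surviving holder, and the nodes then store bits according to the labels. By \eqref{size}, the load is at most
\[
\frac1r\Big(\frac{r+\eps}{r-1}+\frac{3\eps}2\Big)\le\frac1{r-1}+\eps.
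\]

For the addition of $k$ to $\Vk$, we only relabel and broadcast uncoded. The required fraction of the file is $\|(w_V-w_{\Vk})^+\|$. The sets containing $k$ contribute $r/n$. The others contribute at most $\eps/n$, since $\partial\varphi\ge0$ on them. The load is at most $1+\eps$.
\end{IEEEproof}

\subsection{A Random Walk of Marks}
We will arrange some of the nodes in levels of geometrically increasing size. As nodes are removed, the data must drift to higher levels, using only coded flows. We first describe this drift for a single bit, with real numbers called \emph{marks} in place of its holders.

Let $\eta>0$ be sufficiently small in terms of $r$, and let $h=24\ln(1/\eta)$. A \emph{state} consists of $r$ marks and a real \emph{base} $c$, and is either \emph{free} or \emph{anchored}. A \emph{fresh mark} is $c$ plus an independent exponential variable of mean $4r$. There are two operations.
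\begin{itemize}
\item \emph{Anchoring} a free state raises $c$ to the smallest mark. This mark becomes the \emph{anchor}, and the state is anchored.
\item A \emph{replacement} erases a uniformly chosen mark and adds a fresh one. If the anchor is erased, the state becomes free.
\end{itemize}
At time $0$, take $c=0$, draw $r$ fresh marks, and anchor. To pass from time $\ell$ to $\ell+1$, first perform a replacement with probability $r\eta$. Then anchor if the state is free and $c\le\eta(\ell+1)$.

By induction and memorylessness, given the history of the base and of the status, the marks other than the anchor are independent fresh marks. In particular, each anchoring raises $c$ by an independent exponential variable of mean $4$.

The \emph{level} of a mark $z$ is $\lfloor z\rfloor$. The \emph{profile} of a state is the multiset of its $r$ levels, and $P_\ell$ is the law of the profile at time $\ell$. Let $\Lambda_\ell$ be the set of profiles $\{i_1,\dots,i_r\}$ with
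\[
\min_ji_j\ge\eta\ell-h-1,\qquad\sum_j(i_j-\eta\ell)\le2rh+1.
\]
Their levels lie in the window $I_\ell=\mathbb Z\cap[\eta\ell-h-1,\ \eta\ell+3rh+r]$.

\begin{lemma}\label{walk}
For all $\ell\ge0$, both $P_\ell(\Lambda_\ell)$ and $P_{\ell+1}(\Lambda_\ell)$ are at least $1-\eta^2$.
\end{lemma}
\begin{IEEEproof}
Let $D_\ell=c-\eta\ell$ at time $\ell$, and $F_\ell=e^{-D_\ell/4}$. If $D_\ell\le0$, the state is anchored. In the next step, with probability $\eta$, the anchor is erased and a new anchoring follows. So $F_\ell$ is multiplied in expectation by $e^{\eta/4}(1-\eta/2)\le e^{-\eta/4}$. If $D_\ell>0$, then $F_{\ell+1}\le e^{\eta/4}F_\ell\le e^{-\eta/4}F_\ell+\eta$. By induction $\E F_\ell\le8$, and hence $\Pr(D_\ell<-h)\le8\eta^6$.

If $D_\ell>h$, the latest anchoring, at time $\ell-j$ say, raised the base by more than $h+\eta j$. So
\[
\Pr(D_\ell>h)\le\sum_{j\ge0}e^{-(h+\eta j)/4}\le8\eta^5.
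\]
The sum $\Sigma$ of $z-c$ over the marks $z$ satisfies $\E e^{\Sigma/(8r)}\le2^r$, so $\Pr(\Sigma>rh)\le2^r\eta^3$.

Thus, with probability at least $1-\eta^2$, all marks at time $\ell$ are at least $\eta\ell-h$ and $\sum_z(z-\eta\ell)\le2rh$. Applying this at times $\ell$ and $\ell+1$, with $r\eta\le1$, proves the lemma.
\end{IEEEproof}

Now apply one replacement to the state at time $\ell$. For a profile $\pi$, let
\begin{align*}
\Out_i(\pi)&=r\Pr(\text{erased level is }i,\text{ old profile is }\pi),\\
\In_i(\pi)&=r\Pr(\text{erased level is }i,\text{ new profile is }\pi),
\end{align*}
and $L_i=\In_i-\Out_i$, suppressing $\ell$. Note that $\Out_i(\pi)$ is $P_\ell(\pi)$ times the multiplicity of $i$ in $\pi$. Hence $\sum_i\Out_i=rP_\ell$, and
\begin{equation}\label{step}
P_{\ell+1}=P_\ell+\eta\sum_iL_i,\qquad\sum_i\|L_i\|\le2r.
\end{equation}

\subsection{A Sparse Random Weighting}
Let $K$ be sufficiently large in terms of $r$ and $\eta$. Put $p_i=\eta^{-30}e^i/K$ for all integers $i$ for which this is at most $\frac12$, so that $\sum_ip_i<1$. Each node of $[K]$ independently receives level $i$ with probability $p_i$, and otherwise receives no level. Independently, draw $\omega$ uniformly from $[0,\eta)$.

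From these choices we define a weighting $a_V$ for every $V$. If $n<K^{1/r}$, let $a_V=0$. Otherwise, define the \emph{time} $\ell$ of $V$ and a number $n^*$ by
\[
\ell=\Big\lfloor\frac{\omega+\ln(K/n)}\eta\Big\rfloor,\qquad n^*=Ke^{\omega-\eta\ell}.
\]
Then $e^{-\eta}<n/n^*\le1$. For $i\in I_\ell$, let
\begin{equation}\label{mi}
m_i=p_in^*=\eta^{-30}e^{i-\eta\ell+\omega}\in[\eta^{-6}/e,\ \eta^{-100r}].
\end{equation}
These $p_i$ are defined, and tend to zero as $K$ grows, because $n\ge K^{1/r}$. Let $n_i$ be the number of nodes of $V$ at level $i$, and set
\[
s_i=1+\eta^2-n_i/m_i.
\]
The number $s_i$ measures how far level $i$ has been depleted within the current time step. Call $V$ \emph{good} if $0\le s_i\le2\eta$ for all $i\in I_\ell$.

If $V$ is not good, let $a_V=0$. If it is good, let $R_V$ be the linear map that sends a profile in $\Lambda_\ell$ to the uniform distribution on the $r$-subsets of $V$ with that profile, and sends other profiles to zero. Define
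\begin{equation}\label{adef}
a_V=R_V\Big(P_\ell+\sum_{i\in I_\ell}s_iL_i\Big).
\end{equation}
The argument of $R_V$ is a probability distribution, since $2r\eta\le1$, and it is within $4r\eta$ of $P_\ell$. So $a_V\ge0$ and $\|a_V\|\le1$.

\begin{lemma}\label{block}
The weighting $a_V$ has at most $\eta^{-79r}$ nonzero values. If $n\ge K^{1/r}$, then $\E\|a_V\|=1-O(\eta)$. If $n-1\ge K^{1/r}$ and $k\in V$, then
\[
\E\,d_k(a_{\Vk}-a_V)=O(\eta h/n).
\]
\end{lemma}
\begin{IEEEproof}
For good $V$, we have $n_i\le2\eta^{-30}e^{i-\eta\ell}$. So each profile in $\Lambda_\ell$ has at most $2^r\eta^{-30r}e^{2rh+1}=O(\eta^{-78r})$ sets. There are $O(h^r)$ such profiles, which proves the first claim.

Call $V$ \emph{typical} if $|n_i-p_in|\le\eta^2p_in$ for all $i\in I_\ell$. A typical set is good. By \eqref{mi} and the Chernoff bound, each level violates this condition with probability $\exp(-\Omega(\eta^{-2}))$, even given $\omega$ and the level of one node. So $V$ is typical except with probability $e^{-1/\eta}$ under this conditioning. With Lemma~\ref{walk}, this proves the second claim.

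For the third claim, note that the defect is always at most $2$. We condition on $\omega$ and distinguish two cases.

\emph{Case 1: $V$ has time $\ell$ and $\Vk$ has time $\ell+1$.} This case has probability at most $\frac1\eta\ln\frac n{n-1}\le\frac2{\eta n}$. Except with conditional probability $\eta^2$, both sets are typical and $k$ has no level in $I_\ell\cup I_{\ell+1}$. Then $s_i=\eta+O(\eta^2)$ for $V$, and $s_i=O(\eta^2)$ for $\Vk$. Lemma~\ref{walk} gives $\sum_{i\notin I_\ell}\|L_i\|\le2r\eta^2$. So by \eqref{step}, the two distributions used in \eqref{adef} are both within $O(\eta^2)$ of $P_{\ell+1}$.

The maps $R_V$ and $R_{\Vk}$ agree on $\Lambda_\ell\cap\Lambda_{\ell+1}$, which has $P_{\ell+1}$-probability at least $1-2\eta^2$. Hence $\|a_{\Vk}-a_V\|=O(\eta^2)$. This case contributes $O(\eta/n)$ to the expectation.

\emph{Case 2: both sets have time $\ell$.} If $k$ has no level in $I_\ell$, then $a_{\Vk}=a_V$. Suppose that $k$ has level $i\in I_\ell$ and that both sets are good. We show that the defect is $O(\eta/m_i)$.

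Removing $k$ increases $s_i$ by $1/m_i=(1+O(\eta))/n_i$, and changes no other $s_j$. Also, $R_{\Vk}-R_V$ has operator norm at most $2r/n_i$. So, up to an error of norm $O(\eta/m_i)$, the difference $a_{\Vk}-a_V$ equals
\begin{equation}\label{diff}
R_{\Vk}\Big(P_\ell+\frac{L_i}{n_i}\Big)-R_V(P_\ell)=\frac{R_{\Vk}(\In_i)}{n_i}-G.
\end{equation}
Here $G$ is the part of $R_V(P_\ell)$ on the sets containing $k$. The equality holds because the other part is $R_{\Vk}(P_\ell-\Out_i/n_i)$.

Apply one replacement to the state at time $\ell$. Let $A$ be the event that the erased level is $i$ and the new profile is in $\Lambda_\ell$. On $A$, assign to the $r$ resulting marks distinct, uniformly random nodes of $\Vk$ at their levels. Let $\varphi(T,t)$ be $r/n_i$ times the probability that $A$ occurs, the assigned set is $T$, and the added mark receives $t$.

Condition on the base, the old and new status, and the erased mark. The resulting marks, apart from a surviving anchor, are then independent and identically distributed. There are at least $r-1$ of them, the added mark is among them, and $A$ is symmetric in them. Given $A$ and $T$, they are equally likely to receive $t$. Therefore \eqref{coded} holds.

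The positive part of $\partial\varphi$ is exactly $R_{\Vk}(\In_i)/n_i$. Its negative part and $G$ are both uniform on the sets that contain $k$ and have a given profile. They differ only through replacements whose old or new profile is outside $\Lambda_\ell$. By Lemma~\ref{walk}, these two events have probabilities at most $\eta^2$ and $\eta^2/(r\eta)$. So $\partial\varphi$ is within $O(\eta/m_i)$ of \eqref{diff}, as required.

Since $p_i=m_i/n^*$, the contribution of this case is, by \eqref{mi},
\[
\sum_{i\in I_\ell}p_i\,O\big(\eta/m_i+e^{-1/\eta}\big)=O(\eta h/n).
\]
This proves the third claim.
\end{IEEEproof}

For small $n$ we can afford the uniform weighting. Let $\theta_n$ equal $1$ for $n\le K^{1/r}$, equal $0$ for $n\ge K^{2/r}$, and be linear in $\ln n$ in between. Put
\[
\hat a_V=\theta_nu_V+(1-\theta_n)a_V.
\]
Replacing $\theta_n$ by $\theta_{n-1}$ changes $\hat a_V$ by $O(1/(n\ln K))$. So \eqref{unif} and Lemma~\ref{block} give a number $\delta$, with $\eta\le\delta=O(\eta h)$, such that for all $V$ (with $n>r$ in the second bound) and $k\in V$,
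\begin{equation}\label{hat}
\mu_n\triangleq\E\|\hat a_V\|\ge1-\delta,\qquad\E\,d_k(\hat a_{\Vk}-\hat a_V)\le\frac\delta n.
\end{equation}
By symmetry among the nodes, $\mu_n$ depends only on $n$, and $\E\hat a_V[v]=r\mu_n/n$ for $v\in V$. Since every $\partial\varphi$ has total weight zero, we also have $|\mu_n-\mu_{n-1}|\le\delta/n$.

\subsection{Averaging and Exact Balance}
Let $(\bar a_V)_V$ be the average of $m$ independent copies of $(\hat a_V)_V$. Let $y_V(v)=\bar a_V[v]-r\mu_n/n$ for $v\in V$, and $y_V(v)=0$ otherwise. We claim that, for some $m=O(K^2/\delta^2)$, there is an outcome in which
\begin{gather}
|y_V(k)|\le\delta/n,\qquad\|y_{\Vk}-y_V\|\le\delta/n,\label{y}\\
d_k(\bar a_{\Vk}-\bar a_V)\le2\delta/n\label{dbar}
\end{gather}
for all $V$ with $n>r$ and all $k\in V$.

To see this, consider the random variables
\[
\hat a_V[k],\quad d_k(\hat a_{\Vk}-\hat a_V),\quad\sum_{v\in V}\chi_v\big(\hat a_{\Vk}[v]-\hat a_V[v]\big),
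\]
where $\chi\in\{\pm1\}^V$. There are at most $3K4^K$ of them. Each is bounded by $2r$ in absolute value. By \eqref{size} and \eqref{hat}, each has mean absolute value $O(1/n)$, and hence variance $O(1/n)$. By Bernstein's inequality, the average of $m$ copies deviates from its mean by more than $\delta/n$ with probability at most $2\exp(-\Omega(m\delta^2/n))$. A union bound and the convexity of $d_k$ prove the claim. Fix such an outcome.

It remains to cancel $y_V$. Suppose $n\ge r+1$. Let $U_v$ consist of $v$ and the next $r$ nodes of $V$ in cyclic order, and define
\[
b_v=\frac1{r+1}\sum_{x\in U_v}\one_{U_v\backslash x},\qquad f_v=\frac{r+1}r\,b_v-\one_{U_v\backslash v}.
\]
For $x\in V$, we have $\sum_vb_v[x]=r$, while $f_v[x]$ is $1$ if $x=v$ and $0$ otherwise. Let $\gamma=(r+1)\delta$ and $\rho_n=1-(1-\gamma)\mu_n\in[\gamma,\gamma+\delta]$. Set
\begin{equation}\label{wdef}
w_V=(1-\gamma)\bar a_V+\sum_{v\in V}\Big(\frac{\rho_n}nb_v-(1-\gamma)y_V(v)f_v\Big).
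\end{equation}
Then $w_V[x]=r/n$ for every $x\in V$. Each term of the sum is nonnegative by \eqref{y}, because $|f_v|\le1$ and $\rho_n\ge(r+1)\delta$. So $w_V$ is balanced. For $n=r$, let $w_V=u_V$.

\subsection{Rebalancing Load and Number of Segments}
For $n=r+1$, the only balanced weighting is $u_V$, so the defect is zero by \eqref{unif}. Let $n\ge r+2$ and remove $k$. Only the $r+1$ windows $U_v$ containing $k$ change or disappear, and their terms in \eqref{wdef} have norm $O(\delta/n)$ both before and after. The other terms change only through their coefficients. Their total change is
\[
O\Big(n\Big|\frac{\rho_n}n-\frac{\rho_{n-1}}{n-1}\Big|+\|y_{\Vk}-y_V\|\Big)=O(\delta/n).
\]
With \eqref{dbar}, this gives $d_k(w_{\Vk}-w_V)=O(\eta h/n)$. Taking $\eta=\eps^2$ makes this less than $\eps/n$ for small $\eps$.

If $n<K^{2/r}$, there are at most $K^2$ sets of size $r$. Otherwise $w_V$ has at most
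\[
m\eta^{-79r}+(r+1)K\le K^2\eta^{-80r}=K^2\eps^{-160r}
\]
nonzero values. Lemma~\ref{scheme} completes the proof of achievability.

\section{Converse of Theorem \ref{main}}\label{conv}
Let the bits of $W$ be independent and uniform. Consider a scheme for removing $k$ from $V$. Let $X$ be the collection of all transmissions, and let $w,w'$ be the weightings before and after. We call the bits of $C_k$ \emph{lost}.

We use Shearer's inequality \cite{Shearer} in the following form. If the $Y_v$ are subsets of a set $G$ of independent bits, and each bit lies in at most $r$ of them, then
\begin{equation}\label{shearer}
\sum_vI(X;Y_v)\le rI(X;G).
\end{equation}

Let $D$ be any set of lost bits, and assign each of them to one of its new holders. Let $Y_v$ consist of the bits of $D$ that are stored at, or assigned to, the survivor $v$. Conditionally on all bits outside $D$, we have
\begin{equation}\label{basic}
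H(X)+|D|\le\sum_vI(X;Y_v)\le rH(X).
\end{equation}
The right inequality is \eqref{shearer}. For the left one, decodability shows that $I(X;Y_v)$ is $I(X;C_v)$ plus the number of bits assigned to $v$. Moreover, $I(X;C_v)$ is at least the entropy of the transmission of $v$. In particular,
\begin{equation}\label{basic2}
H(X\mid W\backslash D)\ge\frac{|D|}{r-1}.
\end{equation}

\subsection{The Quadratic Bound}
Consider a database on $[K]$ with $M$ segments. Some node $k$ stores at most $rM/K$ segments, and so shares data with at most $r(r-1)M/K$ nodes. Remove $k$, and let $Z$ be the set of survivors that shared no data with it. Let $G=W\backslash C_k$, and let $U$ be the set of lost bits that end up at some node of $Z$.

The bits $U$ are determined by $X$ and $G$. So by \eqref{basic2},
\[
H(X|G)=|U|+H(X|G,U)\ge|U|+\frac{|C_k|-|U|}{r-1}.
\]
The new contents $C_v'$ of a node $v$ are determined by $X$ and $C_v$. Hence $I(X;C_v'\cap G)\ge|C_v'\cap G|-|C_v|$. Each survivor grows by $|C_k|/(K-1)$ bits, and $U$ accounts for at most $r|U|$ of the bits stored in $Z$. So \eqref{shearer} gives
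\[
I(X;G)\ge(x-|U|)^+,\qquad x\triangleq\frac{|Z||C_k|}{r(K-1)}.
\]
Adding the two bounds, we get $H(X)\ge\frac{|C_k|}{r-1}+\frac{r-2}{r-1}x$. The load is therefore at least
\[
\frac1{r-1}+\frac{\eps_r|Z|}{K-1}\ge\frac2r-\frac{(r-2)M}{K(K-1)}.
\]
Thus $M^*(K,r,\eps)\ge(\eps_r-\eps)K(K-1)/(r-2)$, which is the lower bound in part (ii).

\subsection{The Structure of Nearly Optimal Schemes}
Call a bit \emph{regular} if it is lost and gains exactly one new holder. Such a bit moves from $(T\backslash t)\cup k$ to $T$, for some $T$ and $t\in T$. Let $\varphi(T,t)N$ be the number of bits that do so. All other bits that gain a holder are \emph{irregular}. The remaining bits keep their holders. Define
\[
x_T=\Big(\max_{t\in T}\varphi(T,t)-\frac{\varphi(T)}{r-1}\Big)^+.
\]
The next lemma shows that a nearly optimal scheme moves data along a nearly coded flow, whatever its encoding functions.

\begin{lemma}\label{stable}
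If the load is at most $\frac1{r-1}+\eps$, then there are $O(\eps N/n)$ irregular bits, and $\sum_Tx_T=O(\eps/n)$. In particular, if $\eps=0$, then no bit is irregular and $\varphi$ is a coded flow.
\end{lemma}
\begin{IEEEproof}
By \cite[Corollary~1]{Umbrella}, the number of transmitted bits is at least the sum of $p/(p+q-1)$ over all demanded bits, where the bit is stored at $q$ survivors and demanded by $p$ others. A regular bit contributes $\frac1{r-1}$. An irregular bit contributes at least $\frac2r=\frac1{r-1}+\eps_r$ if it is lost, and at least $\frac1r\ge\eps_r$ otherwise. So there are at most $\eps|C_k|/\eps_r$ irregular bits.

Let $D$ be the set of regular bits. For the rest of the proof, condition on all other bits. The first claim gives
\[
\Delta\triangleq(r-1)H(X)-|D|=O(\eps N/n).
\]
Let $\mathcal E$ be the collection of $r$-subsets of $\Vk$, and let $\mathcal E_v$ consist of those containing $v$. For $Q\subseteq\mathcal E$, let $W_Q$ be the regular bits that move to sets in $Q$. The function $g(Q)=H(W_Q|X)$ is monotone and submodular. Since $W_{\mathcal E_v}=Y_v$, \eqref{basic} gives
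\[
\sum_vg(\mathcal E_v)-rg(\mathcal E)=rH(X)-\sum_vI(X;Y_v)\le\Delta.
\]

For each $T$, choose $t_T$ maximizing $\varphi(T,t)$. Colour the survivors independently and uniformly with $r$ colours. Let $Q$ consist of the sets $T$ such that $x_T>0$, the nodes of $T$ have distinct colours, and $t_T$ has colour $1$. Lemma~\ref{cut} in the Appendix gives
\begin{align}
&H(X|W_Q)+H(X|W_{Q^c})-H(X)\nonumber\\
&\qquad=g(Q)+g(Q^c)-g(\mathcal E)\le3\cdot2^r\Delta.\label{split}
\end{align}

Consider the bits counted by $\varphi(T,t_T)$ for $T\in Q$. They are all demanded by nodes of colour $1$, and no node of colour $1$ stores any of them. So $X$ determines them once all other bits are given. Hence
\[
H(X|W_{Q^c})\ge N\sum_{T\in Q}\Big(\frac{\varphi(T)}{r-1}+x_T\Big).
\]
By \eqref{basic2}, we also have $H(X|W_Q)\ge N\sum_{T\notin Q}\varphi(T)/(r-1)$. Substituting in \eqref{split},
\[
N\sum_{T\in Q}x_T\le\frac\Delta{r-1}+3\cdot2^r\Delta.
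\]
Each $T$ with $x_T>0$ lies in $Q$ with probability $(r-1)!/r^r$. Taking expectations completes the proof.
\end{IEEEproof}

This limits how fast the data common to a set of nodes can grow.

\begin{lemma}\label{growth}
Let $1\le j\le r-2$ and $\beta_j=j/(r-1-j)$. If the load is at most $\frac1{r-1}+\eps$, then for all $j$-sets $\sigma\subseteq\Vk$,
\[
w'[\sigma]\le w[\sigma]+\beta_j\,w[\sigma\cup k]+\xi(\sigma),
\]
where $\xi\ge0$ and $\sum_\sigma\xi(\sigma)=O(\eps/n)$.
\end{lemma}
\begin{IEEEproof}
For $T\supseteq\sigma$, let $A_T=\sum_{t\in\sigma}\varphi(T,t)$ and $A'_T=\varphi(T)-A_T$. The regular bits increase $w[\sigma]$ by $\sum_TA_T$. The bits counted in the $A'_T$ were stored at all of $\sigma\cup k$, so $\sum_TA'_T\le w[\sigma\cup k]$. By the definition of $x_T$,
\[
A_T\le j\Big(\frac{A_T+A'_T}{r-1}+x_T\Big),
\]
that is, $A_T\le\beta_j\big(A'_T+(r-1)x_T\big)$. Each $x_T$ and each irregular bit contributes to at most $\binom rj$ sets $\sigma$. Lemma~\ref{stable} now gives the bound on $\xi$.
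\end{IEEEproof}

\subsection{Exactly Optimal Families}
Consider a $0$-family, and a member on $[K]$ with weighting $w$ and $M$ segments. Fix a set $\sigma$ of $r-2$ nodes. Call $v\notin\sigma$ a \emph{neighbour} of $\sigma$ if $w[\sigma\cup v]>0$, and let $q_\sigma$ be the number of neighbours. We remove nodes outside $\sigma$ until $r$ nodes remain. At that point the whole file is common to the nodes of $\sigma$.

First remove the non-neighbours. The bits common to $\sigma$ are not lost in such a step, and so do not move, by Lemma~\ref{stable}. No other bit joins them, by Lemma~\ref{growth}. Thus $w[\sigma]$ and the neighbours are unchanged. If $w[\sigma]$ were zero, we could reach $r$ nodes in this way, which is a contradiction. So $w[\sigma]>0$ and $q_\sigma\ge2$.

Next, suppose that $q\ge3$ nodes remain outside $\sigma$, and let $\tilde w$ be the current weighting. Since $\sum_{k\notin\sigma}\tilde w[\sigma\cup k]=2\tilde w[\sigma]$, some $k$ has $\tilde w[\sigma\cup k]\le2\tilde w[\sigma]/q$. Remove it. By Lemma~\ref{growth}, $\tilde w[\sigma]$ grows by a factor of at most
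\[
1+\frac{2r-4}q\le\Big(\frac q{q-1}\Big)^{2r-4}.
\]
Multiplying over $q=q_\sigma,\dots,3$ gives $1\le w[\sigma](q_\sigma/2)^{2r-4}$.

The average of $w[\sigma]$ over all $\sigma$ is $1/B$. Each segment accounts for $2\binom r2$ pairs consisting of a set $\sigma$ and a neighbour. So by convexity,
\[
2\binom r2M\ge\sum_\sigma2\,w[\sigma]^{-\frac1{2r-4}}\ge2\binom K{r-2}B^{\frac1{2r-4}}.
\]
This proves part (i).

\subsection{Nearly Optimal Families}
Let $r\ge5$, fix $3\le j\le r-2$, and write $\beta=\beta_j$. Consider an $\eps$-family, and a member on $[K]$ with $M$ segments. Call a $j$-set \emph{old} if its nodes have a bit in common in this database. There are at most $\binom rjM$ old sets.

Remove uniformly random nodes, one at a time, staying in the family. When $n$ nodes remain, let $w$ be the current weighting, and let $\nu_n$ be the sum of $w[\sigma]$ over the surviving $j$-sets that are not old. Thus $\nu_K=0$. A set $\sigma$ survives the next removal with probability $1-j/n$, and $\sum_{k\notin\sigma}w[\sigma\cup k]=(r-j)w[\sigma]$. Since $\beta(r-j)-j=\beta$, Lemma~\ref{growth} gives
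\[
\E\nu_{n-1}\le\Big(1+\frac\beta n\Big)\E\nu_n+O(\eps/n).
\]
It follows that $\E\nu_n=O(\eps(K/n)^\beta)$. Meanwhile, the expected number of surviving old sets is $O(M(n/K)^j)$.

Let $\zeta>0$ be a small constant depending on $r$, and suppose $\eps\le\zeta$. Stop at $n=\lceil K(\eps/\zeta)^{1/\beta}\rceil$, which exceeds $r$ for large $K$. By Markov's inequality, there is an outcome in which $\nu_n=O(\zeta)$ and only $O(M(n/K)^j)$ old sets survive. Fix this outcome.

Call a pair of remaining nodes \emph{uncovered} if it lies in no surviving old set. A bit common to an uncovered pair is common to some $j$-set that contains the pair and is not old. So the sum of $w[\{t,k\}]$ over uncovered pairs is at most $\binom j2\nu_n=O(\zeta)$.

Any remaining node $k$ could be removed next, and then every other node $t$ would have to grow by $\frac r{n(n-1)}$. Lemma~\ref{growth}, applied to single nodes, gives
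\[
\frac r{n(n-1)}\le\frac{w[\{t,k\}]}{r-2}+\xi_k(t),\qquad\sum_t\xi_k(t)=O(\eps/n).
\]
Summing over ordered uncovered pairs shows that the fraction of pairs that are uncovered is $O(\zeta+\eps)$. This is at most $\frac12$ if $\zeta$ is small enough. Hence $\Omega(n^2)$ old sets survive, and
\[
M=\Omega\big(K^2(K/n)^{j-2}\big)=\Omega\big(K^2\eps^{-(j-2)/\beta}\big).
\]
Maximizing over $j$ gives the exponent $\alpha_r$. This proves the lower bound in part (iii), and completes the proof of Theorem~\ref{main}.

\appendices
\section{Cuts under Near-Equality in Shearer's Inequality}
Let $\mathcal E$ be the collection of $r$-subsets of a finite set of nodes, and let $\mathcal E_v$ consist of those containing $v$. Let $g$ be a monotone submodular function on the subsets of $\mathcal E$, with $g(\emptyset)=0$. Define
\begin{align*}
\Phi&=\sum_vg(\mathcal E_v)-rg(\mathcal E),\\
\iota(Q)&=g(Q)+g(Q^c)-g(\mathcal E).
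\end{align*}

\begin{lemma}\label{cut}
Colour the nodes with $r$ colours. If every set in $Q\subseteq\mathcal E$ has one node of each colour, then $\iota(Q)\le3\cdot2^r\Phi$.
\end{lemma}
\begin{IEEEproof}
Fix an order of the nodes. Let $\mathcal A$ be the partition of $\mathcal E$ into the parts $A_v=\{T:v\text{ is the last node of }T\}$. List the members of $\mathcal E$ in order of their last nodes, and let $g_T$ be the increment of $g$ when $T$ is added to its predecessors. Within $\mathcal E_v$, the members of $A_v$ come first. So by submodularity,
\[
g(\mathcal E_v)\ge g(A_v)+\sum_{T\in\mathcal E_v\backslash A_v}g_T.
\]
Summing over $v$ gives $\sum_vg(A_v)-g(\mathcal E)\le\Phi$.

For $F\subseteq\mathcal E$, let $\tau(F)=\sum_vg(F\cap A_v)-g(F)\ge0$. Submodularity gives
\[
g(\mathcal E)-g(F)\le\sum_v\big(g(A_v)-g(F\cap A_v)\big),
\]
so $\tau(F)\le\tau(\mathcal E)\le\Phi$. Let $\iota_v(F)=g(A_v\cap F)+g(A_v\backslash F)-g(A_v)$. Then
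\begin{equation}\label{local}
\Big|\sum_v\iota_v(F)-\iota(F)\Big|=|\tau(F)+\tau(F^c)-\tau(\mathcal E)|\le\Phi.
\end{equation}
Each $\iota_v$ is submodular, is invariant under complements, and vanishes at $\emptyset$. Consequently,
\begin{equation}\label{tri}
\iota_v(F\triangle F')\le\iota_v(F\backslash F')+\iota_v(F'\backslash F)\le\iota_v(F)+\iota_v(F').
\end{equation}

Suppose $\mathcal B$ is a partition of $\mathcal E$ such that $\iota\le\kappa$ on all unions of its parts. Let $F$ be a union of parts of the common refinement of $\mathcal A$ and $\mathcal B$. On each $A_v$, the set $F$ agrees with some union $F_v$ of parts of $\mathcal B$. Let $J$ be a uniformly random union of parts of $\mathcal B$. Then $J\triangle F_v$ has the same law as $J$, so \eqref{tri} gives $\iota_v(F)\le2\E\iota_v(J)$. This is the random cut inequality of \cite{FMV}. Applying \eqref{local} twice,
\[
\iota(F)\le\Phi+2\E\sum_v\iota_v(J)\le2\kappa+3\Phi.
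\]

Start from the trivial partition, for which $\kappa=0$. Refine it $r$ times, using for each colour an order in which the nodes of that colour come last. The final bound is $3(2^r-1)\Phi$. A set $T$ with one node of each colour is alone in its final part, because its last nodes in the $r$ orders are all of its nodes. So $Q$ is a union of final parts, and the lemma follows.
\end{IEEEproof}

\end{document}
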